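\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rmin}{\rho_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{List-Decodable Regression using Batches, without Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Das, Jain, Kong and Sen that linear regression can be list-decoded in polynomial time when an $\alpha$ fraction of the data batches are genuine. Our algorithm alternates between one convex program and a greedy selection. It uses the ordinary squared loss, and it does not clip gradients, reweight batches or remove outliers. The proof relies only on symmetrization, contraction, the bounded differences inequality and the ellipsoid method.

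The argument also improves the bounds. It needs $\cO(d)$ genuine batches of size $\cO(1/\alpha)$, returns at most $2/\alpha$ candidates, and allows unbounded covariates.
\end{abstract}

\section{Introduction}

Suppose that each of $m$ sources reports $n$ labeled points in $\R^d$, with $n$ far smaller than $d$. An unknown $\alpha$ fraction of the sources sample from a linear model with parameter $w^*$ and noise variance $\sigma^2$, and an adversary controls the rest. When $\alpha\le 1/2$ the adversary can simulate other linear models, so the most one can ask for is a short list with an entry near $w^*$.

Das, Jain, Kong and Sen~\cite{DJKS23} showed that such a list can be computed in polynomial time once $n=\tilde\Omega(1/\alpha)$. Their proof follows a tree of weighted clusters produced by the multi-filter of~\cite{DKK20}. Weight removed by a filter is never restored, so they need a covariance bound for the genuine batch gradients that holds at every $w$ for one fixed set of batches. To obtain it they clip the gradients. This in turn calls for a bias analysis, a search for the clipping level, a second filter that estimates $\|w-w^*\|$, and a covering argument.

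We prove their guarantee with a different algorithm that needs none of these steps.

\begin{theorem}[Informal]
Given $\Omega(d)$ genuine batches of size $n=\Omega(1/\alpha)$, a polynomial time algorithm finds at most $2/\alpha$ vectors, one of which is with high probability within $\cO(\sigma/\sqrt{n\alpha})$ of $w^*$.
\end{theorem}

The algorithm works in rounds and carries only a list from one round to the next. Every statistical estimate is therefore allowed to fail on a constant fraction of the genuine batches, and the failing batches may change from round to round. Estimates of this kind follow from Markov's inequality and one bound on an expected supremum.

Sections~\ref{sec:problem}--\ref{sec:main} set up the problem and state the result. Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:alg} gives the algorithm and its analysis. Appendix~\ref{app:reg} proves the statistical estimates, and Appendix~\ref{app:adapt} removes the need to know the condition number.

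\section{Related Work}

{\bf List-Decodable Regression.}
For $n=1$, the algorithms of~\cite{KKK19,RY20} take time $d^{\mathrm{poly}(1/\alpha)}$, and the statistical query bound of~\cite{DKPPS21} is evidence that this is unavoidable. The batch version is due to~\cite{DJKS23}. The closest later work is~\cite{DKKLP25}, which obtains smaller batches and lists of size $\cO(1/\alpha)$ for isotropic covariates with certifiably bounded moments and Gaussian noise. We take from it the outer loop, which repeatedly halves the error of a list and then prunes the list by comparing squared losses. Its halving step calls a sum-of-squares algorithm for list-decodable mean estimation, and its number of batches grows with $\log(\|w^*\|/\sigma)$. It does not imply the theorem of~\cite{DJKS23}. Smaller batches are also possible when the other sources are heterogeneous but not adversarial~\cite{JSKDO23}.

{\bf Learning with a Shared Ellipsoid.}
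Charikar, Steinhardt and Valiant~\cite{CSV17} give each data point its own parameter, confine all the parameters to one ellipsoid, and penalize the trace of that ellipsoid. Our convex program is a variant of theirs, and the comparison argument that enlarges the ellipsoid to include $w^*$ is also theirs. They control the trace by outlier removal, and they recurse using padded decompositions when each loss is strongly convex. The loss of a batch with $n<d$ is not strongly convex. We control the trace by truncating each loss from below, and we recurse by solving a single program around the convex hull of the current list.

{\bf Median-of-Means Estimates.}
Proving that a bound holds uniformly on most blocks, by contraction and bounded differences, is the method of~\cite{LM19}. Depersin and Lecu\'e~\cite[Proposition~1]{DL22} pass from directions to trace-one matrices using a Gaussian vector. Our condition (R1) is essentially their proposition, and we reprove it by the same device. Bounding a quadratic form from below through a Lipschitz truncation is familiar from the small-ball method~\cite{KM15}.

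{\bf Greedy Clustering.}
Our selection step is a version of Greedy Capture~\cite{CFLM19}, with differences of losses in place of distances.

\section{Problem formulation}\label{sec:problem}

The input is a collection $B$ of $m$ batches, where batch $b$ consists of pairs $(x_i^b,y_i^b)\in\R^d\times\R$ for $i\in[n]$. An unknown sub-collection $G$ of \emph{good} batches has size $N:=|G|\ge\alpha m$, and all of its samples are independent draws from one distribution. The other batches are arbitrary and may depend on the good ones.

\paragraph{Distribution Assumptions.} A good sample has the form $y=w^*\cdot x+\xi$. Let $\Sigma=\E[xx^\top]$.
\begin{enumerate}
\item For some $C\ge1$ and all $u$, $\E[(x\cdot u)^4]\le C\,\E[(x\cdot u)^2]^2$.
\item For some $C_3\ge1$, $I/C_3\preceq\Sigma\preceq I$.
\item The noise $\xi$ is independent of $x$, with $\E[\xi]=0$ and $\E[\xi^2]\le\sigma^2$ for a given $\sigma>0$.
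\end{enumerate}
These are among the assumptions of~\cite{DJKS23}. We do not use their bound $\|x\|\le C_1\sqrt d$, or their bound $\E|\xi|^p\le C_p\sigma^p$, in which $p\ge2$ and $C_p\ge1$.

\section{Notation}

For $Y\succeq0$ let $\|u\|_Y=\sqrt{u^\top Yu}$, and let $\cE(Y)=\{u:uu^\top\preceq Y\}$ be the ellipsoid defined by $Y$. Thus $|s\cdot u|\le\|s\|_Y$ whenever $u\in\cE(Y)$. We write $t_+=\max\{t,0\}$.

The \emph{loss} of batch $b$ is $f^b(w)=\frac1n\sum_i(w\cdot x_i^b-y_i^b)^2$, and its \emph{excess loss} is $\ell^b(w)=f^b(w)-f^b(w^*)$. For a good batch,
\begin{equation}\label{eq:excess}
\ell^b(w^*+u)=\|u\|_b^2-2z^b\cdot u,\qquad\text{where}\quad
\|u\|_b^2:=\frac1n\sum_i(x_i^b\cdot u)^2,\quad z^b:=\frac1n\sum_i\xi_i^bx_i^b .
\end{equation}
We fix the absolute constants $c=10^7$, $K=260c$ and $c_0=6K^4$, with no attempt to optimize them, and set
\[
\rmin^2=\frac{c_0C_3\sigma^2}{n\alpha}.
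\]

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $0<\alpha\le1$, $n\ge c_0CC_3/\alpha$ and $|G|\ge d$. Given $\alpha$, $\sigma$ and $C_3$, Algorithm~\ref{alg:main} runs in polynomial time and returns a list $L$ of at most $2/\alpha$ vectors. With probability at least $1-3e^{-|G|/800}$,
\[
\min_{w\in L}\|w-w^*\|\le\cO\Big(\frac{C_3\,\sigma}{\sqrt{n\alpha}}\Big).
\]
If $n\ge2c_0CC_3/\alpha$, the same holds for a variant that is given $C$ instead of $C_3$.
\end{theorem}

The variant uses only inputs that the algorithm of~\cite{DJKS23} also receives. Their main theorem follows.

\begin{corollary}[\cite{DJKS23}]
Suppose that
\[
n=\Omega\Big(\frac{C_3^2C^2\log^2(2/\alpha)}{\alpha}\Big)
\quad\text{and}\quad
|G|=\Omega_C\Big(dn^2\log(d)\Big(\frac{C_p\sqrt{n\alpha}}{\log(2/\alpha)}\Big)^{8/(p-1)}\Big),
\]
with large enough implied constants. Then one can compute in polynomial time at most $4/\alpha^2$ vectors such that, with probability at least $1-4/d^2$, one of them is within $\cO(C_3C\log(2/\alpha)\,\sigma/\sqrt{n\alpha})$ of $w^*$.
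\end{corollary}
\begin{proof}
The probability bound is vacuous for $d\le2$. For $d\ge3$ the hypotheses give $n\ge2c_0CC_3/\alpha$ and $|G|\ge\max\{d,1600\ln d\}$. So Theorem~\ref{thm:main} applies, with failure probability at most $3/d^2$.
\end{proof}

\begin{remark}
Polynomial time means polynomial in $m\le|G|/\alpha$, $n$, $d$ and the bit length of the input. The number of rounds is logarithmic in $\max_{b,i}|y_i^b|/\rmin$. The search for the clipping level in~\cite{DJKS23} depends in the same way on $\max_{b,i}|y_i^b|/\sigma$.
\end{remark}

\section{Technical Overview}\label{sec:overview}

Treat $C$ and $C_3$ as constants, and suppose that we hold a list $L$ of $2/\alpha$ vectors, one of which, $v$, is at distance about $\rho$ from $w^*$. We want to halve this distance.

\paragraph{Letting each batch fit its own vector.}
A batch cannot fit $d$ parameters, but it can fit $k\ll n$ of them, with error about $\sigma\sqrt{k/n}$. At scale $\rho$, an ellipsoid of trace $k\rho^2$ behaves like a set with $k$ parameters. So we let every batch choose a vector $w^b\in\conv(L)+\cE(Y)$, where $Y$ is shared, and we minimize the total loss plus a price on $\tr Y$. Making $w^*$ available costs only about $\rho^2$ in trace. At a price of a small multiple of $\alpha m$, the good batches together can pay for this, so most of them do nearly as well as they would at $w^*$.

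\paragraph{Limiting the adversary.}
The adversarial batches might pay for an ellipsoid so large that the good batches overfit. To prevent this, we give a batch no credit for lowering its loss by more than $\cO(\rho^2)$, which is all that a typical good batch needs. Truncation from below preserves convexity. The total credit is then $\cO(m\rho^2)$, so $\tr Y=\cO(\rho^2/\alpha)$. This means $k=\cO(1/\alpha)$, which explains both the batch size and the final error.

\paragraph{Returning to a short list.}
Most good batches now hold a vector close to $w^*$, and any such vector suits most of the others. A greedy rule picks $2/\alpha$ of the vectors, each to serve $\alpha m/2$ batches. Some typical good batch is then served well, which can only happen if the vector serving it is close to $w^*$.

\section{Algorithm and Proof of Theorem~\ref{thm:main}}\label{sec:alg}

The algorithm alternates between two subroutines.

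\paragraph{Subroutine \textsc{Fit}$(L,\rho)$.}
Let $t^b=\min_{v\in L}f^b(v)-K^2\rho^2$ and $\lambda=\alpha m/(20KC_3)$. Over $Y\succeq0$ and $(w^b)_{b\in B}$,
\begin{equation}\label{eq:program}
\text{minimize}\quad\Phi=\sum_{b\in B}\big(f^b(w^b)-t^b\big)_++\lambda\tr Y
\quad\text{subject to}\quad w^b\in\conv(L)+\cE(Y)\ \text{ for all }b .
\end{equation}
Find a feasible point whose value is within $\eta=\alpha m\rho^2/20$ of the optimum, and return its vectors $(w^b)$.

\paragraph{Subroutine \textsc{Select}$((w^b)_{b\in B})$.}
Let $q=\lceil\alpha m/2\rceil$, and start with an empty list and all batches unmarked. While at least $q$ batches are unmarked, choose $a\in B$ and a set $S$ of $q$ unmarked batches that minimize
\begin{equation}\label{eq:select}
\max_{b\in S}\big(f^b(w^a)-f^b(w^b)\big),
\end{equation}
add $w^a$ to the list, and mark $S$. Return the list, which is nonempty and has at most $m/q\le2/\alpha$ entries.

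\begin{algorithm}[ht]
\caption{\textsc{FitAndSelect}}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the batches, $\alpha$, $\sigma$, $C_3$.
\STATE $L\gets\{0\}$, and $\rho\gets$ the first of $\rmin,2\rmin,4\rmin,\dots$ that is at least $\max_{b,i}|y_i^b|$.
\WHILE{$\rho\ge\rmin$}
\STATE $L\gets\textsc{Select}(\textsc{Fit}(L,\rho))$, and then $\rho\gets\rho/2$.
\ENDWHILE
\STATE Return $L$.
\end{algorithmic}
\end{algorithm}

\paragraph{Regularity Conditions.}
Each of the following is required to hold for all but $N/20$ good batches $b$. The exceptional batches may depend on the $Y$ or $u$ named at the start of the condition.
\begin{enumerate}
\item[(R1)] For every $Y\succeq0$: \ $\|z^b\|_Y^2\le c\sigma^2\tr(\Sigma Y)/n$.
\item[(R2)] For every $u$: \ $\|u\|_b^2\le c\|u\|_\Sigma^2$.
\item[(R3)] For every $Y\succeq0$ with $\tr(\Sigma Y)\le n/(cC)$: \ $\|u\|_b^2\ge\frac12$ simultaneously for all $u\in\cE(Y)$ with $\|u\|_\Sigma=1$.
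\end{enumerate}
Theorem~\ref{thm:reg} in Appendix~\ref{app:reg} shows that they hold with probability at least $1-3e^{-N/800}$. Since they cover every $Y$ and $u$, we may apply them to choices that depend on the data and on the adversary.

In the three lemmas below we assume (R1)--(R3), $n\ge c_0CC_3/\alpha$ and $\rho\ge\rmin$. The first lemma, proved in Appendix~\ref{app:loss}, translates the conditions into bounds on the excess loss.

\begin{lemma}\label{lem:loss}
\begin{enumerate}
\item[(a)] For every $w$, all but $N/10$ good batches satisfy $\ell^b(w)\le2c\|w-w^*\|_\Sigma^2+\rho^2$.
\item[(b)] For every list $L$ with $|L|\le2/\alpha$ and every $Y\succeq0$ with $\tr Y\le40K^3C_3\rho^2/\alpha$, all but $N/10$ good batches satisfy
\[
\ell^b(w)\ge\tfrac14\|w-w^*\|_\Sigma^2-\rho^2\quad\text{for all }w\in\conv(L)+\cE(Y).
\]
\end{enumerate}
\end{lemma}

Call a family $(w^b)_{b\in B}$ \emph{$\rho$-nice} if at least $7N/10$ good batches satisfy
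\begin{equation}\label{eq:nice}
\|w^b-w^*\|_\Sigma^2\le8\rho^2\quad\text{and}\quad|\ell^b(w^b)|\le\rho^2 .
\end{equation}

\begin{lemma}\label{lem:fit}
If $|L|\le2/\alpha$ and some $v\in L$ has $\|v-w^*\|_\Sigma^2\le K\rho^2$, then \textsc{Fit}$(L,\rho)$ returns a $\rho$-nice family.
\end{lemma}
\begin{proof}
Taking the zero matrix and giving each batch its best element of $L$ is feasible and has value $mK^2\rho^2$. Hence the computed point $(Y,(w^b))$ satisfies
\begin{equation}\label{eq:trace}
\tr Y\le(mK^2\rho^2+\eta)/\lambda\le40K^3C_3\rho^2/\alpha .
\end{equation}

Let $F$ be the set of good batches with $t^b\le f^b(w^*)$ and $\ell^b(w^b)>\rho^2$. Add $(w^*-v)(w^*-v)^\top$ to $Y$, and replace $w^b$ by $w^*=v+(w^*-v)$ for each $b\in F$. The new point is feasible. Its penalty is larger by $\lambda\|w^*-v\|^2\le\lambda C_3K\rho^2=\eta$, and the term of each $b\in F$ is smaller by at least $\rho^2$. Since $\Phi$ cannot drop by more than $\eta$, we get $|F|\le2\eta/\rho^2\le N/10$.

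Now set aside three sets of at most $N/10$ good batches each: the set $F$, the exceptions to Lemma~\ref{lem:loss}(a) for $v$, and the exceptions to Lemma~\ref{lem:loss}(b) for $L$ and the computed $Y$. Each remaining good batch has $\ell^b(v)\le(2cK+1)\rho^2\le K^2\rho^2$, and hence $t^b\le f^b(w^*)$. As it is not in $F$,
\[
\tfrac14\|w^b-w^*\|_\Sigma^2-\rho^2\le\ell^b(w^b)\le\rho^2,
\]
which gives~\eqref{eq:nice}.
\end{proof}

\begin{lemma}\label{lem:select}
On a $\rho$-nice family, \textsc{Select} returns a list $L'$ that contains a vector $v$ with $\|v-w^*\|_\Sigma^2\le K\rho^2/4$.
\end{lemma}
\begin{proof}
Fix a good batch $a$ satisfying~\eqref{eq:nice}. Let $H$ consist of the good batches that satisfy~\eqref{eq:nice}, the bound of Lemma~\ref{lem:loss}(a) for $w^a$, and the bound of Lemma~\ref{lem:loss}(b) for $L'$ and $Y=0$. Then $|H|\ge N/2$, so $|H|\ge q$, and every $b\in H$ has
\[
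f^b(w^a)-f^b(w^b)=\ell^b(w^a)-\ell^b(w^b)\le(16c+2)\rho^2 .
\]
Fewer than $q$ batches end unmarked, so there is a first step that marks some $b\in H$. Let $v$ be the vector added in that step. The index $a$ together with any $q$ members of $H$ was an available choice, so the minimum of~\eqref{eq:select} was at most $(16c+2)\rho^2$. Therefore
\[
\tfrac14\|v-w^*\|_\Sigma^2-\rho^2\le\ell^b(v)\le\ell^b(w^b)+(16c+2)\rho^2\le(16c+3)\rho^2 ,
\]
and $\|v-w^*\|_\Sigma^2\le(64c+16)\rho^2\le K\rho^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (R1)--(R3). We claim that whenever the loop condition is tested, some $v\in L$ has $\|v-w^*\|_\Sigma^2\le K\rho^2$. At the start, Lemma~\ref{lem:loss}(b) with $L=\{0\}$ and $Y=0$ gives a good batch with
\[
\tfrac14\|w^*\|_\Sigma^2-\rho^2\le\ell^b(0)\le f^b(0)\le\rho^2,
\]
so $v=0$ works. Lemmas~\ref{lem:fit} and~\ref{lem:select} carry the claim from $\rho$ to $\rho/2$. At the end $\rho<\rmin$, so
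\[
\|v-w^*\|^2\le C_3\|v-w^*\|_\Sigma^2\le C_3K\rmin^2=\cO\Big(\frac{C_3^2\sigma^2}{n\alpha}\Big).
\]

We turn to the running time. A step of \textsc{Select} amounts to sorting at most $m$ numbers for each $a$. In~\eqref{eq:program}, write $w^b=\sum_{v\in L}\pi^b_vv+e^b$ with $\pi^b$ in the simplex. The constraint $e^b\in\cE(Y)$ is the linear matrix inequality $\big(\begin{smallmatrix}Y&e^b\\(e^b)^\top&1\end{smallmatrix}\big)\succeq0$. Imposing the bound~\eqref{eq:trace} does not change the optimum, whatever the data. We are then minimizing an explicit convex function over a convex body with explicit inner and outer radii and a separation oracle. The ellipsoid method~\cite{GLS88} finds an $\eta$-optimal feasible point in time polynomial in the size of the program and $\log(1/\eta)$. By~\eqref{eq:trace}, the norms of the list entries remain of polynomial bit length. So polynomially many binary digits of $\pi^b$ and $e^b$ suffice, and bit lengths grow only additively over the rounds.

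The variant that is not given $C_3$ is treated in Appendix~\ref{app:adapt}.
\end{proof}

\begin{thebibliography}{DKKLP25}

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[CFLM19]{CFLM19} X.~Chen, B.~Fain, L.~Lyu and K.~Munagala. Proportionally fair clustering. ICML 2019. arXiv:1905.03674.

\bibitem[CSV17]{CSV17} M.~Charikar, J.~Steinhardt and G.~Valiant. Learning from untrusted data. STOC 2017. arXiv:1611.02315.

\bibitem[DJKS23]{DJKS23} A.~Das, A.~Jain, W.~Kong and R.~Sen. Efficient list-decodable regression using batches. ICML 2023. Our comparisons refer to the version arXiv:2211.12743.

\bibitem[DKK20]{DKK20} I.~Diakonikolas, D.~M.~Kane and D.~Kongsgaard. List-decodable mean estimation via iterative multi-filtering. NeurIPS 2020.

\bibitem[DKKLP25]{DKKLP25} I.~Diakonikolas, D.~M.~Kane, S.~Karmalkar, S.~Liu and T.~Pittas. Batch list-decodable linear regression via higher moments. ICML 2025. arXiv:2503.09802.

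\bibitem[DKPPS21]{DKPPS21} I.~Diakonikolas, D.~M.~Kane, A.~Pensia, T.~Pittas and A.~Stewart. Statistical query lower bounds for list-decodable linear regression. NeurIPS 2021. arXiv:2106.09689.

\bibitem[DL22]{DL22} J.~Depersin and G.~Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Annals of Statistics}, 2022. arXiv:1906.03058.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[JSKDO23]{JSKDO23} A.~Jain, R.~Sen, W.~Kong, A.~Das and A.~Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973, 2023.

\bibitem[KKK19]{KKK19} S.~Karmalkar, A.~R.~Klivans and P.~K.~Kothari. List-decodable linear regression. NeurIPS 2019. arXiv:1905.05679.

\bibitem[KM15]{KM15} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015.

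\bibitem[LM19]{LM19} G.~Lugosi and S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Annals of Statistics}, 2019. arXiv:1702.00482.

\bibitem[RY20]{RY20} P.~Raghavendra and M.~Yau. List decodable learning via sum of squares. SODA 2020. arXiv:1905.04660.

\end{thebibliography}

\appendix

\section{Regularity conditions}\label{app:reg}

\begin{theorem}\label{thm:reg}
If $N\ge d$, then (R1)--(R3) hold with probability at least $1-3e^{-N/800}$.
\end{theorem}

The substitution $x\mapsto\Sigma^{-1/2}x$, $w\mapsto\Sigma^{1/2}w$, $Y\mapsto\Sigma^{1/2}Y\Sigma^{1/2}$ turns $\Sigma$ into $I$. It preserves the losses, the constant $C$, the quantities $\|u\|_\Sigma$ and $\tr(\Sigma Y)$, membership in $\cE(Y)$, and (R1)--(R3). We call it \emph{whitening}.

We use two textbook facts. Below, the $\varepsilon$'s are independent uniform signs.
\begin{itemize}
\item \emph{Symmetrization and contraction}~\cite[Chapter~11]{BLM13}. Let $X_1,\dots,X_M$ be independent integrable random vectors, let $U$ be a bounded set of tuples $(u_1,\dots,u_M)$ of vectors, and let $h:\R\to\R$ be $\Lambda$-Lipschitz with $h(0)=0$. Then
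\begin{equation}\label{eq:contraction}
\E\sup_{U}\sum_j\big(h(X_j\cdot u_j)-\E\,h(X_j\cdot u_j)\big)\le2\Lambda\,\E\sup_{U}\sum_j\varepsilon_j\,X_j\cdot u_j .
\end{equation}
\item \emph{Bounded differences}~\cite[Theorem~6.2]{BLM13}. If $\phi$ is a function of $N$ independent variables, and changing one variable changes $\phi$ by at most $1/N$, then $\Pr[\phi>\E\phi+t]\le e^{-2Nt^2}$ for $t>0$.
\end{itemize}

All three conditions come from the following bound.

\begin{lemma}\label{lem:sup}
Let $s^1,\dots,s^N\in\R^d$ be independent, with $\E[s^b(s^b)^\top]\preceq I$ and $N\ge d$. Then
\[
\E\sup_{Y\succeq0,\ \tr Y\le1}\ \frac1N\sum_b\|s^b\|_Y\le4 .
\]
\end{lemma}
\begin{proof}
Let $W=\sup_{\|u\|\le1}\frac1N\sum_b|s^b\cdot u|$. Since $\E|s^b\cdot u|\le1$ for $\|u\|\le1$, inequality~\eqref{eq:contraction} gives
\[
\E W\le1+2\,\E\Big\|\frac1N\sum_b\varepsilon_bs^b\Big\|\le1+2\sqrt{d/N}\le3 .
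\]
If $\tr Y\le1$ and $g\sim\mathcal N(0,Y)$, then $\E\|g\|\le1$ and $\|s\|_Y=\sqrt{\pi/2}\,\E_g|s\cdot g|$ for every $s$. So the supremum in the lemma is at most $\sqrt{\pi/2}\,W$, and $3\sqrt{\pi/2}<4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

\begin{proof}
Whiten. For $k=1,2,3$, let $\phi_k$ be the largest fraction of exceptional good batches in (R$k$), over all admissible choices of $Y$ or $u$. Changing one batch changes $\phi_k$ by at most $1/N$. By bounded differences with $t=1/40$, it suffices to show that $\E\phi_k\le64/\sqrt c$, which is less than $1/40$.

\emph{Condition (R1).} By scaling, take $\tr Y=1$. The vectors $s^b=\sqrt n\,z^b/\sigma$ satisfy the hypothesis of Lemma~\ref{lem:sup}, because the noise is centered and independent of the covariates. An exceptional batch has $\|s^b\|_Y>\sqrt c$, so Markov's inequality over the batches gives $\E\phi_1\le4/\sqrt c$.

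\emph{Condition (R2).} Let $s^b=n^{-1/2}\sum_ig_i^bx_i^b$, with independent standard Gaussians $g_i^b$. Then $\E[s^b(s^b)^\top]=I$ and $\|u\|_b=\sqrt{\pi/2}\,\E_g|s^b\cdot u|$. Moving $\E_g$ outside the supremum and using Lemma~\ref{lem:sup} with $Y=uu^\top$, we get
\[
\E\sup_{\|u\|=1}\frac1N\sum_{b\in G}\|u\|_b\le4\sqrt{\pi/2}<6 .
\]
Markov's inequality gives $\E\phi_2\le6/\sqrt c$.

\emph{Condition (R3).} The function $h(t)=\min\{t^2,C\}$ is $2\sqrt C$-Lipschitz and satisfies $t^2-t^4/(4C)\le h(t)\le t^2$. In particular, $\E\,h(x\cdot u)\ge3/4$ for every unit vector $u$. Let $U$ be the set of families $(u^b)_{b\in G}$ that lie in a common ellipsoid $\cE(Y)$ with $\tr Y\le n/(cC)$, and let
\[
Z=\sup_{U}\frac1{Nn}\sum_{b\in G}\sum_i\big(\E\,h(x\cdot u^b)-h(x_i^b\cdot u^b)\big).
\]
Given $Y$, choose for each exceptional batch a unit vector $u^b\in\cE(Y)$ with $\|u^b\|_b^2<1/2$, and put $u^b=0$ for the other batches. This family shows that $Z\ge\phi_3/4$. Now apply~\eqref{eq:contraction} to $-h$, and then Lemma~\ref{lem:sup} to $s^b=n^{-1/2}\sum_i\varepsilon_i^bx_i^b$, using $s^b\cdot u^b\le\|s^b\|_Y$:
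\[
\E Z\le4\sqrt{\frac Cn}\;\E\sup_U\frac1N\sum_{b\in G}s^b\cdot u^b
\le4\sqrt{\frac Cn}\cdot4\sqrt{\frac n{cC}}=\frac{16}{\sqrt c}.
\]
Hence $\E\phi_3\le64/\sqrt c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loss}}\label{app:loss}

\begin{proof}
Write $u=w-w^*$.

(a) By~\eqref{eq:excess}, (R2), and (R1) with $Y=uu^\top$, all but $N/10$ good batches satisfy
\[
\ell^b(w)\le c\|u\|_\Sigma^2+2\sqrt c\,\|u\|_\Sigma\frac{\sigma}{\sqrt n}\le2c\|u\|_\Sigma^2+\frac{\sigma^2}n\le2c\|u\|_\Sigma^2+\rho^2 .
\]

(b) Whiten. This does not increase $\tr Y$, because $\Sigma\preceq I$. Let $P$ be the orthogonal projection onto the span of $\{v-w^*:v\in L\}$, let $Q=I-P$, and put $Y'=2P+2QYQ/\rho^2$. Then
\[
\tr Y'\le\frac{82K^3C_3}{\alpha}\le\frac{c_0C_3}{16c\,\alpha}\le\frac n{16c}\min\Big\{\frac1C,\frac{\rho^2}{\sigma^2}\Big\}.
\]
So all but $N/10$ good batches satisfy both the conclusion of (R3) for $Y'$ and, by (R1), $\|z^b\|_{Y'}\le\rho/4$. Fix such a batch.

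Let $w\in\conv(L)+e$ with $e\in\cE(Y)$, and let $r=\max\{\|u\|,\rho\}$. Since $u=Pu+Qe$, we have
\[
uu^\top\preceq2r^2P+2QYQ\preceq r^2Y',
\]
that is, $u/r\in\cE(Y')$. It follows that $|z^b\cdot u|\le r\rho/4$. Also $\|u\|_b^2\ge(r^2-\rho^2)/2$, by (R3) if $r=\|u\|$ and trivially if $r=\rho$. By~\eqref{eq:excess},
\[
\ell^b(w)\ge\frac{r^2-\rho^2}2-\frac{r\rho}2\ge\frac{r^2}4-\rho^2\ge\frac{\|u\|^2}4-\rho^2 .\qedhere
\]
\end{proof}

\section{Unknown condition number}\label{app:adapt}

We prove the last sentence of Theorem~\ref{thm:main} by letting each batch choose among the guesses for $C_3$, as in penalized model selection. Let $J$ be the largest integer with $c_0C2^J\le n\alpha$, and let $\rho_j^2=c_02^j\sigma^2/(n\alpha)$. The variant has three steps.
\begin{enumerate}
\item For $j=0,\dots,J$, run Algorithm~\ref{alg:main} with $2^j$ in place of $C_3$, and call the output $L_j$.
\item For each batch $b$, find $j$ and $v\in L_j$ that minimize $f^b(v)+2\rho_j^2$, and set $w^b=v$.
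\item Return \textsc{Select}$((w^b))$.
\end{enumerate}
Every run takes polynomial time and has $|L_j|\le2/\alpha$, whether or not its guess is valid.

\begin{proof}[Proof of the error bound]
Assume (R1)--(R3). Since $n\ge2c_0CC_3/\alpha$, the index $k=\lceil\log_2C_3\rceil$ is at most $J$. The guess $2^k$ is valid, so Section~\ref{sec:alg} gives $v^*\in L_k$ with $\|v^*-w^*\|_\Sigma^2\le K\rho_k^2$.

Let $u_v=(v-w^*)/\|v-w^*\|_\Sigma$, with $u_v=0$ if $v=w^*$, and define
\[
Y_1=\sum_j\sum_{v\in L_j}u_vu_v^\top,\qquad Y_2=\sum_j2^{-j}\sum_{v\in L_j}u_vu_v^\top .
\]
Then $\tr(\Sigma Y_1)\le2(J+1)/\alpha\le2^{J+1}/\alpha\le n/(cC)$ and $\tr(\Sigma Y_2)\le4/\alpha$. Apply (R3) to $Y_1$ and (R1) to $Y_2$. For all but $N/10$ good batches, every $j$ and $v\in L_j$ satisfy $(z^b\cdot u_v)^2\le2^j\|z^b\|_{Y_2}^2\le\rho_j^2/4$, and so
\[
\ell^b(v)\ge\tfrac12\|v-w^*\|_\Sigma^2-\rho_j\|v-w^*\|_\Sigma\ge\tfrac14\|v-w^*\|_\Sigma^2-\rho_j^2 .
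\]
Set aside also the exceptions to Lemma~\ref{lem:loss}(a) for $v^*$ at scale $\rho_k\ge\rmin$, and put $\rho=K\rho_k$. At least $8N/10$ good batches remain. If such a batch chose the index $j$, then
\[
\tfrac14\|w^b-w^*\|_\Sigma^2+\rho_j^2\le\ell^b(w^b)+2\rho_j^2\le\ell^b(v^*)+2\rho_k^2\le(2cK+3)\rho_k^2\le\rho^2 .
\]
Thus $\|w^b-w^*\|_\Sigma^2\le4\rho^2$ and $-\rho^2\le-\rho_j^2\le\ell^b(w^b)\le\rho^2$, so the family is $\rho$-nice. By Lemma~\ref{lem:select} and $2^k<2C_3$, the output contains a vector $v$ with
\[
\|v-w^*\|^2\le C_3K\rho^2/4=\cO\Big(\frac{C_3^2\sigma^2}{n\alpha}\Big).\qedhere
\]
\end{proof}

\end{document}
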